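# Erasing the arrows of tailored directed graphs: Pauling's entropy and a detectability transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information a large directed random graph loses when the directions of its arcs are erased. The graphs have a prescribed joint distribution of in- and out-degrees, with finite variance, and no imposed degree correlations. Subtracting the known entropies of directed and nondirected ensembles suggests an answer that generalises Pauling's entropy of ice. We prove that this value is a lower bound. When an explicit parameter $\Lambda$ exceeds one, the bound is strict and the directions can be partly recovered, up to a global reversal. We prove the converse for binomial mixtures that obey a variance inequality of Griffiths–Hurst–Sherman type, and show that it fails in general. For independent negative binomial in- and out-degrees with common shape $r$, the transition occurs at mean in-degree exactly $r(2r+1)$. Just beyond it, the excess entropy is of third order in the distance from the transition.

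## 1. Introduction

Many networks are directed in nature but nondirected in the data, since an experiment may show that two genes interact without showing which regulates which. Roberts, Coolen and Schlitt [1] calculated the entropies of directed graph ensembles with prescribed degree statistics, and tabulated them beside the nondirected formulae of Annibale *et al* [2]. The two columns of that table were derived separately. Yet there is an obvious map from directed to nondirected graphs: erase the arrows. Does it carry the first column into the second? If so, the difference between the columns is the information held in the arrows. We have not found this question in the literature.

The answer involves a phase transition, even without degree correlations. Suppose that in- and out-degrees are independent and geometric, with mean $\bar k$. For every $\bar k$, the erased graph has the same local limit as the nondirected ensemble with its degree distribution, so neither degree correlations nor generalised degrees distinguish the two. We prove that the two formulae nevertheless give the correct information loss if and only if $\bar k\le3$. In that range no method guesses the directions better than chance. For $\bar k>3$ some method does, up to a global reversal.

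Orientations of random graphs have mainly been studied by counting. Pauling's estimate [3] is a lower bound for Eulerian orientations [4], and expected numbers of orientations with given degrees are known precisely [5]. The closest work is that of Greenhill, Isaev and Lewis [6], who prove existence of orientations of random $d$-regular graphs with all in-degrees in $\{j,d-j\}$, for $j\le4$. Their hypothesis is our condition $\Lambda<1$ for that distribution. They do not consider entropy loss or recovery.

The condition $\Lambda=1$ is of Kesten–Stigum type [7]. Such conditions are sharp for symmetric binary broadcasting on trees [8] and for two equal communities [9, 10], but not in general. For mixed-membership models the corresponding bound can be attained [11], and for many planted models the true threshold has an infinite-dimensional variational description [12]. Gu and Polyanskiy [13] proved sharpness in parts of a one-parameter family of hypertree models, using contraction inequalities like our lemma 2, and Gu [14] extended their ranges with computer assistance. For that family their ranges are wider than ours. Our main new tool gives the contraction for an infinite-dimensional class of interactions, including continuous hidden variables, at every degree.

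We prove three things:

- For every degree distribution considered, the difference of the two formulae is a lower bound on the information loss, and is strict if $\Lambda>1$ (section 3).
- For two classes of distributions the bound is exact when $\Lambda\le1$, and when $\Lambda<1$ the nondirected ensemble is a valid proxy for the erased graph (section 4).
- Outside these classes the bound can be strict at arbitrarily small $\Lambda$ (section 5).

Our notation follows [1]. A directed graph on $N$ nodes is a 0/1 matrix $\mathbf c$ with zero diagonal, and $m$ is its number of arcs. The joint degree distribution is $p$, and $\langle\cdot\rangle$ denotes averages over $p$. The total degree $k=k^{\rm in}+k^{\rm out}$ has distribution $q$. Throughout we assume that $\langle k^{\rm in}\rangle=\langle k^{\rm out}\rangle=\bar k>0$, that $\langle k^2\rangle<\infty$, and that $q$ is not supported on $\{0,2\}$. We put $w(k)=kq(k)/2\bar k$, write $H$ for Shannon entropy, and write whp for "with probability tending to one".

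## 2. Directed graphs with erased arrows

We first define the information loss, and then express it through a likelihood ratio between two pairing models.

### 2.1. Definition of the problem

In the directed ensemble the degree pairs are drawn independently from $p$, conditioned on being realisable, and $\mathbf c$ is uniform among the graphs with these degrees. We let $N\to\infty$ through values for which the in- and out-degrees can have equal sums. The nondirected ensemble is defined in the same way from $q$.

The erased graph is $\mathbf u=\mathbf c+\mathbf c^{T}$, so a reciprocated pair of arcs becomes a double link. The information lost per node is
$$A_N=N^{-1}H(\mathbf c\,|\,\mathbf u)=N^{-1}[H(\mathbf c)-H(\mathbf u)].$$

With $\pi_a$ the Poisson distribution of mean $a$, the entropies per node given in [1, 2] are
$$S_{\rm dir}=\bar k\Big[\log\frac N{\bar k}+1\Big]-\Big\langle\log\frac{p(k^{\rm in},k^{\rm out})}{\pi_{\bar k}(k^{\rm in})\pi_{\bar k}(k^{\rm out})}\Big\rangle,$$
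$$S_{\rm non}=\bar k\Big[\log\frac N{2\bar k}+1\Big]-\Big\langle\log\frac{q(k)}{\pi_{2\bar k}(k)}\Big\rangle .$$
We use them only as motivation. Mark each arc end at a node with $+1$ if it is outgoing and $-1$ if it is incoming. Let $\mu_k$ be the law of these signs, listed in random order, at a node of total degree $k$. Subtraction gives
$$A_*=S_{\rm dir}-S_{\rm non}=\sum_kq(k)H(\mu_k)-\bar k\log2. \tag{2.1}$$
When all in- and out-degrees equal 2, this is Pauling's value $\log\frac32$. Our object of study is the excess $\Delta_N=A_N-A_*$. In terms of the formulae above, it is the amount by which the entropy of $\mathbf u$ falls short of $S_{\rm non}$.

An estimator is a possibly randomised orientation $\hat{\mathbf c}$ of $\mathbf u$, which may use knowledge of $p$. Its overlap with the truth is
$$O=m^{-1}\sum_{i<j}(c_{ij}-c_{ji})(\hat c_{ij}-\hat c_{ji}).$$
The arrows are *recoverable* if some estimator has $|O|\ge\delta$ whp, for a fixed $\delta>0$. They are *hidden* if $O\to0$ in probability for every estimator.

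We say that the nondirected ensemble is a *proxy* for $\mathbf u$ if the following holds. Whenever a sequence of sets of simple graphs has probability tending to zero in that ensemble, the probability that it contains $\mathbf u$ also tends to zero.

Finally, let $\alpha_k=\mathbb E_{\mu_k}\sigma_1$, and call $p$ *unbiased* if all $\alpha_k$ vanish. This holds whenever $p$ is symmetric in its two arguments. Put $\rho_1=0$ and, for $k\geq2$, define
$$\rho_k=\mathbb E_{\mu_k}\sigma_1\sigma_2=\frac{\langle(k^{\rm out}-k^{\rm in})^2|k\rangle-k}{k(k-1)},\qquad \Lambda=\sum_kw(k)(k-1)\rho_k^2. \tag{2.2}$$

### 2.2. Entropy evaluation

Independently for each node $i$, draw $k_i$ from $q$ and attach $k_i$ labelled stubs with signs drawn from $\mu_{k_i}$. Call this law $P_0$. Write $\mu(\sigma)$ for the product law of the signs given the degrees, and $D=\sum_x\sigma_x$ for their sum over all stubs. We use two models:

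- Under $P$, condition on $D=0$ and pair the $m$ positive stubs uniformly with the $m$ negative ones.
- Under $Q$, condition on an even number $2m$ of stubs and pair them uniformly, ignoring the signs.

Let $G$ denote the degrees and the pairing. Let $Z(G)$ be the sum of $\mu(\sigma)$ over all $\sigma$ that give opposite signs to paired stubs. Then
$$P(\sigma|G)=\frac{\mu(\sigma)}{Z(G)},\qquad L(G):=\frac{P(G)}{Q(G)}=\kappa_NR_mZ(G), \tag{2.3}$$
where
$$R_m=\frac{(2m-1)!!}{m!}=2^{-m}\binom{2m}m,\qquad \kappa_N=\frac{P_0(\text{even})}{P_0(D=0)}.$$
Appendix A shows that $1\le\kappa_N=O(\sqrt N)$, and that the law of large numbers for node variables holds under $P$. Hence
$$-N^{-1}\log P(\sigma|G)=A_*+N^{-1}\log L+o_P(1). \tag{2.4}$$

We also need the standard local limit of the pairing model [15]. The *branch* behind a stub $x$ starts at the node of $x$. That node has degree $k\sim w$ and signs drawn from $\mu_k$, jointly conditioned on the sign of $x$. Each of its other stubs is paired with a stub of opposite sign, which has its own independent branch.

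Under $P$, the average over links of a bounded function of the signed neighbourhood of fixed radius converges in probability. The limit is its expectation for two independent branches, behind a positive and a negative stub. Independent marks on links and stubs may be included. A vanishing fraction of pairs of stubs lie within any fixed distance of each other.

For unbiased $p$, the degrees in a branch are independent with law $w$, whatever the signs. Thus $P$ and $Q$ then have the same unsigned local limit.

### 2.3. Final reduction to the likelihood ratio

Appendix A transfers (2.4) to the ensembles of section 2.1, with the following result.

**Lemma 1.**

(a) *If $\log L\ge cN$ whp under $P$, then $\liminf\Delta_N\ge c$. If $\log L\le cN$ whp under $P$, then $\limsup\Delta_N\le c$.*

(b) *The arrows are recoverable, or hidden, if the same is true of $\sigma$ given $G$ under $P$, with overlap $(2m)^{-1}\sum_x\hat\sigma_x\sigma_x$.*

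(c) *If $L$ is bounded in $P$-probability, the nondirected ensemble is a proxy for $\mathbf u$.*

For any event $\mathcal E$ determined by $G$ and auxiliary coin flips, $P(L\le z)\le P(\mathcal E^c)+zQ(\mathcal E)$. Therefore
$$P(\mathcal E)\to1\ \text{ and }\ Q(\mathcal E)\le e^{-cN+o(N)}\quad\Longrightarrow\quad\liminf\Delta_N\ge c. \tag{2.5}$$
Taking for $\mathcal E$ the whole space gives $\liminf\Delta_N\ge0$.

## 3. Degree distributions for which the arrows can be recovered

We guess the signs of a small fraction of the stubs, amplify each guess through the graph, and test it on links that were withheld. Validation on withheld links is familiar from community detection [11].

### 3.1. A test on withheld links

Fix $\gamma,\epsilon\in(0,1)$ and an integer $\ell$. Withhold each link with probability $\gamma$, and call each stub a *seed* with probability $\epsilon$, all independently. Let $n$ be the number of withheld links. Let $\mathcal F$ consist of the degrees, the retained pairs and the set of seeds.

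The *data* of a stub $x$ are the first $\ell+1$ generations of its branch, followed through retained links only, with their degrees and the signs of their seeds. On the limiting branch, with $\sigma_x$ uniform, set
$$\theta=\mathbb E[\sigma_x|\text{data}],\qquad\eta=\mathbb E\theta^2 .$$
Note that $\mathbb E\theta=0$.

Let $y$ be any assignment of signs to the seeds. For each withheld stub $x$, let $g_x$ be $\theta/2$, evaluated on the data of $x$ with the signs $y$. Put $g_x=0$ if these data do not form a tree or have probability zero. Define
$$F_y=\prod_{\{x,x'\}\ \rm withheld}(1-g_xg_{x'}).$$

*The true assignment scores highly.* Given $\sigma_x=\pm1$, the data have density $1\pm\theta$ relative to their unconditional law. Let $\theta'$ be an independent copy of $\theta$, and let $v=\theta\theta'$. For the true $y$, under $P$,
$$\frac1n\log F_y\to\mathbb E\Big[(1+\theta)(1-\theta')\log\Big(1-\frac v4\Big)\Big]=\mathbb E\Big[(1-v)\log\Big(1-\frac v4\Big)\Big]\ge\frac{\eta^2}8. \tag{3.1}$$
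The equality follows by exchanging $\theta$ and $\theta'$. The inequality uses $\log(1-v/4)\ge-v/4-v^2/16$, together with $\mathbb Ev=0$ and $\mathbb Ev^2=\eta^2$. Also $n^{-1}\sum_xg_x\to0$.

*Under $Q$ no assignment scores highly.* Give the withheld stubs independent auxiliary signs $\xi_x$ with means $g_x$. Then $2^{-n}F_y$ is the probability that every withheld pair has opposite auxiliary signs. Given $\mathcal F$, the withheld pairing is uniform, so for $n\ge1$
$$\mathbb E_Q[F_y|\mathcal F]\le\frac{2^nn!}{(2n-1)!!}\le2\sqrt n. \tag{3.2}$$

Suppose that $3\epsilon\bar k<c<\gamma\bar k\eta^2/8$. Let $\mathcal E$ be the event that $n\le\bar kN$, that there are at most $3\epsilon\bar kN$ seeds, and that $\max_yF_y\ge e^{cN}$. By (3.1), $P(\mathcal E)\to1$. By (3.2) and a union bound, $Q(\mathcal E)\le e^{-(c-3\epsilon\bar k)N+o(N)}$. So (2.5) gives
$$\liminf\Delta_N\ge\gamma\bar k\eta^2/8-3\epsilon\bar k. \tag{3.3}$$

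*Under $P$ a high score forces correlation with the truth.* Let $\bar g_\pm$ be the average of $g_x$ over the withheld stubs with $\sigma_x=\pm1$. Let $a$ count the withheld stubs with $\sigma_x=\xi_x=1$. The arithmetic–geometric mean inequality gives, for $z>0$,
$$\mathbb Ez^a\le(1+|\bar g_+|)^n\,2^{-n}(1+z)^n.$$
Optimising over $z$, each value of $a$ has probability at most $(1+|\bar g_+|)^n2^{-n}(n+1)\binom na$.

Given $\mathcal F$ and $\sigma$, the withheld pairing is a uniform bijection between positive and negative stubs. It gives every pair opposite auxiliary signs with probability $0$ or $\binom na^{-1}$. Hence
$$\mathbb E_P[F_y|\mathcal F,\sigma]\le(n+1)^2(1+|\bar g_+|)^n .$$
Choose $\delta>0$ with $(2\delta+3\epsilon)\bar k<c$. By a union bound, whp every $y$ with $F_y\ge e^{cN}$ has $|\bar g_+|>2\delta$.

The estimator selects any $y$ with $F_y\ge e^{cN}$ and $|\sum_xg_x|\le\delta n$. One exists whp, namely the true one. The selected $y$ has $|\bar g_++\bar g_-|\le\delta$, and so $|\bar g_+-\bar g_-|\ge3\delta$. Orient each withheld link $\{x,x'\}$ independently with $\mathbb E\hat\sigma_x=g_x-g_{x'}$, and all other links by fair coins. The overlap is $\gamma(\bar g_+-\bar g_-)+o_P(1)$. Thus the arrows are recoverable whenever the right-hand side of (3.3) is positive.

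### 3.2. Evaluation of the signal

It remains to keep $\eta$ away from zero as $\epsilon\to0$. If $p$ is biased this is immediate, since the data include the degree and so $\eta\ge\sum_kw(k)\alpha_k^2>0$.

Now let $p$ be unbiased with $\Lambda>1$. Define
$$B=\sum_kw(k)(k-1)(k-2)|\rho_k|^3 .$$
Write $\Lambda_K$ and $B_K$ for the sums restricted to $k\le K$, and take $K$ large enough that $\Lambda_K>1$. Choose $t=1-\gamma$ so that $t\Lambda_K=(1+\Lambda_K)/2$. On the limiting branch define the Kesten–Stigum statistics
$$X_0(x)=\frac{\sigma_x\mathbf 1\{x\text{ is a seed}\}}\epsilon,\qquad X_{j+1}(x)=-\frac{\rho_k\mathbf 1\{k\le K\}}{t\Lambda_K}\sum_zX_j(z').$$
Here $k$ is the degree of the node of $x$, the sum runs over its other stubs $z$ in retained links, and $z'$ is the partner of $z$.

Unbiasedness gives $\mathbb E[\sigma_z|\sigma_x,k]=\rho_k\sigma_x$. By induction, $\mathbb E[X_j(x)|\sigma_x]=\sigma_x$. Separating diagonal and off-diagonal terms in the square gives
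$$\mathbb EX_{j+1}^2\le\frac{\mathbb EX_j^2}{t\Lambda_K}+\frac{B_K}{\Lambda_K^2},\qquad\text{so}\qquad\limsup_j\mathbb EX_j^2\le\frac{2B_K}{\Lambda_K(\Lambda_K-1)} .$$
This limit does not involve $\epsilon$. Since $X_\ell$ is a function of the data,
$$1=(\mathbb E\,\theta X_\ell)^2\le\eta\,\mathbb EX_\ell^2.$$
We insert this and $\gamma=(\Lambda_K-1)/2\Lambda_K$ into (3.3), and let first $\ell\to\infty$ and then $\epsilon\to0$. The result is
$$\liminf\Delta_N\ge\frac{\bar k(\Lambda_K-1)^3}{64B_K^2}.$$

### 3.3. Final result

Letting $K\to\infty$ for the last assertion, we have proved the following.

**Theorem 1.** *Under the standing assumptions, $\liminf\Delta_N\ge0$. If $p$ is biased, or if $\Lambda>1$, then $\liminf\Delta_N>0$ and the arrows are recoverable. If $p$ is unbiased, $\Lambda>1$ and $B<\infty$, then*
$$\liminf\Delta_N\ge\frac{\bar k(\Lambda-1)^3}{64B^2}.$$

In the biased case the degrees themselves reveal the arrows. In the unbiased case the missing entropy cannot be seen in the limit of any local statistic.

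## 4. Degree distributions for which the arrows are hidden

We now prove the converse for two classes. One is less dispersed than the binomial distribution, and the other more.

### 4.1. Definition of the two classes

Call $p$ *narrow* if, for every $k$ with $q(k)>0$, the law of $k^{\rm out}$ given $k$ is below ${\rm Bin}(k,\frac12)$ in convex order. That is, it gives no larger expectation to any convex function. A narrow $p$ is unbiased and has $-1/(k-1)\le\rho_k\le0$ for $k\ge2$. Since $w(2)<1$, it has $\Lambda<1$.

Call $p$ *of GHS type* if, for every such $k$, there is a symmetric law $\nu_k$ on $[-1,1]$ with two properties:

1. The law $\mu_k$ is obtained by drawing $s\sim\nu_k$, and then drawing independent signs with mean $s$.
2. For every real $h$, the variance of $s$ under the tilted law proportional to $e^{hs}\nu_k(\mathrm ds)$ is at most its variance under $\nu_k$.

For $k\ge2$ the latter variance is $\rho_k$. Property 2 follows from the Griffiths–Hurst–Sherman inequality whenever $\nu_k$ obeys it. This includes densities $e^{-U}$ on $(-1,1)$ with $U$ smooth and even and $U'$ convex on $[0,1)$ [16].

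Property 2 also holds if $\mathbb Ee^{hs}=\prod_j(1+h^2/a_j^2)$ with real $a_j$. Indeed the tilted variance is then
$$\sum_j\frac{2(a_j^2-h^2)}{(a_j^2+h^2)^2}\le\sum_j\frac2{a_j^2}. \tag{4.1}$$

We shall use a comparison principle [17]. *If two laws on a bounded interval have equal means, and the first has a log-concave density with respect to the second, then the first is smaller in convex order.* The reason is that the density exceeds one on an interval, and one may subtract from a convex function its chord over that interval.

### 4.2. Information passed by a single node

Suppose that $\sigma_0,\dots,\sigma_d$ are independent with mean $s$ given $s\sim\nu$, where $\nu$ is symmetric, has property 2, and has variance $\rho$. Each of $\sigma_1,\dots,\sigma_d$ is observed through an independent copy of a channel that is symmetric under a change of sign. Call the outputs $Y_j$, and put $\theta_j=\mathbb E[\sigma_j|Y_j]$ and $\eta=\mathbb E\theta_j^2$.

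Let $\bar s_j$ and $V_j$ be the mean and variance of $s$ given $Y_1,\dots,Y_j$. The posterior law is proportional to $\prod_{i\le j}(1+\theta_is)\,\nu(\mathrm ds)$. Unless it is a point mass, some exponential tilt of $\nu$ has the same mean, and the posterior has a log-concave density with respect to that tilt. The comparison principle and property 2 therefore give $V_j\le\rho$. Also $V_j\le1-\bar s_j^2$, because $|s|\le1$.

Given the earlier outputs, $Y_{j+1}$ has density $1+\theta_{j+1}\bar s_j$ relative to its unconditional law, and
$$\bar s_{j+1}-\bar s_j=\frac{\theta_{j+1}V_j}{1+\theta_{j+1}\bar s_j}.$$
Let $\theta$ have the unconditional law of $\theta_{j+1}$, which is symmetric. Then
$$\mathbb E[(\bar s_{j+1}-\bar s_j)^2|Y_1,\dots,Y_j]=V_j^2\;\mathbb E_\theta\frac{\theta^2}{1-\theta^2\bar s_j^2}\le\eta\,\frac{V_j^2}{1-\bar s_j^2}, \tag{4.2}$$
with all terms read as zero when $|\bar s_j|=1$.

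The last ratio may exceed $\rho^2$, but its mean cannot. The two bounds on $V_j$ give
$$\frac{V_j^2}{1-\bar s_j^2}=V_j^2+\bar s_j^2V_j\,\frac{V_j}{1-\bar s_j^2}\le\rho\,(V_j+\bar s_j^2), \tag{4.3}$$
and $\mathbb E(V_j+\bar s_j^2)=\mathbb Es^2=\rho$.

At $j=1$ we can do better. There $\bar s_1=\rho\theta_1$ and $V_1=\rho(1-\rho\theta_1^2)$, so the ratio is at most $\rho^2(1-\rho\theta_1^2)$. Now $\bar s_0=0$, the increments are orthogonal, and $\bar s_d=\mathbb E[\sigma_0|Y_1,\dots,Y_d]$. Summing (4.2) proves the key inequality.

**Lemma 2.** *In this setting,*
$$\mathbb E\big(\mathbb E[\sigma_0|Y_1,\dots,Y_d]\big)^2\le d\rho^2\eta-\mathbf 1\{d\ge2\}\,\rho^3\eta^2 .$$

### 4.3. From the tree to the graph

Let $p$ be of GHS type. Reveal the first $\ell$ generations of the branch behind a stub $x$, together with the signs of the outer stubs of the last generation. Let $\eta_\ell$ be the mean square of the resulting conditional mean of $\sigma_x$, with $\eta_0=1$. By the Markov property, $\eta_\ell$ decreases to a limit $\eta_\infty$. Lemma 2 gives
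$$\eta_{\ell+1}\le\Lambda\eta_\ell-b\eta_\ell^2,\qquad b=\sum_{k\ge3}w(k)\rho_k^3 .$$
If $b=0$, then $\Lambda\le w(2)<1$. In all cases, therefore,
$$\eta_\infty=0\quad\text{if }\Lambda\le1,\qquad\eta_\infty\le(\Lambda-1)/b\quad\text{if }\Lambda>1. \tag{4.4}$$

Write $\langle\cdot\rangle_G$ for averages over two independent samples $\sigma,\sigma'$ from $P(\cdot|G)$, and define
$$\tau=(2m)^{-1}\sum_x\sigma_x\sigma'_x .$$
By (2.3), this posterior is a Markov field on the link directions, with one factor for each node.

Consider the nodes in the first $\ell$ generations on both sides of the link of $x$. Let $f_x$ be the conditional mean of $\sigma_x$, given $G$ and the directions of all links except those joining two of these nodes. When these node sets are disjoint for $x$ and $z$, we have $\langle\sigma_x\sigma_z\rangle_G=\langle f_xf_z\rangle_G$. By the Cauchy–Schwarz inequality,
$$\langle\tau^2\rangle_G=\frac1{(2m)^2}\sum_{x,z}\langle\sigma_x\sigma_z\rangle_G^2\le\Big\langle\frac1{2m}\sum_xf_x^2\Big\rangle_G^2+o_P(1).$$

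The average of $f_x^2$ is a bounded local statistic. It converges in $L^1(P)$ to its value on the tree, and so does its conditional expectation given $G$. That value is at most $2\eta_\ell$, by lemma 2 with $d=2$ and $s=\pm1$. Letting $\ell$ grow,
$$\langle\tau^2\rangle_G\le4\eta_\infty^2+o_P(1). \tag{4.5}$$

For any $p$, the mean square overlap of an estimator, given $G$, is at most $\langle\tau^2\rangle_G^{1/2}$. This is again the Cauchy–Schwarz inequality. So the arrows are hidden whenever $\langle\tau^2\rangle_G\to0$ in probability.

### 4.4. Evaluation of the likelihood ratio

We now take a second moment restricted to small overlaps, in the manner of [18]. Let $\mathcal T$ be the set of degree sequences with even sum whose empirical law $q_N$ satisfies
$$\sum_k(1+k^2)|q_N(k)-q(k)|\le\epsilon_N.$$
We choose $\epsilon_N\to0$ slowly enough that $P(\mathcal T)\to1$. If $\langle k^4\rangle<\infty$, we use $k^4$ in place of $k^2$.

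Take two sign vectors with sums $D=D'=0$ and overlap $\tau$, and let $a=m(1+\tau)/2$. Exactly $a!(m-a)!$ pairings are compatible with both. Stirling's bounds give
$$R_m^2\,\frac{a!(m-a)!}{(2m-1)!!}=\frac{R_m}{\binom ma}\le e^{mJ(\tau)},$$
where
$$J(\tau)=\tfrac{1+\tau}2\log(1+\tau)+\tfrac{1-\tau}2\log(1-\tau)\le\tfrac12\tau^2+\tau^4 .$$
Since $\mathbb E_P[L\,\cdot\,]=\mathbb E_Q[L^2\,\cdot\,]$, it follows from (2.3) that for any set $I$
$$\mathbb E_P\big[\mathbf 1_{\mathcal T}L\,\langle\mathbf 1\{\tau\in I\}\rangle_G\big]\le\Sigma(I):=\kappa_N^2\sup_{\mathcal T}\mathbb E_{\mu\otimes\mu}\big[e^{mJ(\tau)};\ \tau\in I,\ D=D'=0\big]. \tag{4.6}$$
Appendix B proves three estimates.

**Lemma 3.**

(a) *If $p$ is unbiased and $\Lambda<1$, then $\Sigma([-\delta,\delta])=O(1)$ for some $\delta>0$.*

(b) *If $p$ is narrow, then $\Sigma(\{|\tau|>\delta\})$ is exponentially small in $N$ for every $\delta>0$.*

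(c) *If $p$ is of GHS type, $\Lambda>1$ and $\langle k^4\rangle<\infty$, then for every $\delta>0$*
$$N^{-1}\log\Sigma([-\delta,\delta])\le\tfrac14\bar k(\Lambda-1)\delta^2+\langle k^4\rangle\delta^4+o(1).$$

Suppose first that $p$ is narrow. Parts (a) and (b), with (4.6), show that $L$ is bounded in $P$-probability. Since $P(L<1/N)\le1/N$, part (b) also gives $\langle\mathbf 1\{|\tau|>\delta\}\rangle_G\to0$ in probability for every $\delta>0$. So the arrows are hidden.

Suppose next that $p$ is of GHS type, and take $\delta>3\eta_\infty$. By (4.5), whp $\langle\mathbf 1\{|\tau|\le\delta\}\rangle_G\ge\frac12$. Markov's inequality and (4.6) then give $L=O_P(\Sigma([-\delta,\delta]))$. There are three cases, by (4.4).

- If $\Lambda<1$, then $\eta_\infty=0$, and part (a) shows that $L$ is bounded in probability.
- If $\Lambda=1$, then again $\eta_\infty=0$. The trivial bound $\Sigma([-\delta,\delta])\le e^{\bar kNJ(\delta)+o(N)}$ gives $\log L=o_P(N)$.
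- If $\Lambda>1$, we apply part (c) and let $\delta$ decrease to $3(\Lambda-1)/b$.

### 4.5. Final result

Lemma 1 now gives the converse of theorem 1.

**Theorem 2.** *Under the standing assumptions:*

(a) *If $p$ is narrow, or is of GHS type with $\Lambda\le1$, then $\Delta_N\to0$ and the arrows are hidden.*

(b) *If $p$ is narrow, or is of GHS type with $\Lambda<1$, the nondirected ensemble is a proxy for the erased graph.*

(c) *If $p$ is of GHS type, $\Lambda>1$ and $\langle k^4\rangle<\infty$, then*
$$\limsup\Delta_N\le\frac{9\bar k(\Lambda-1)^3}{4b^2}+\frac{81\langle k^4\rangle(\Lambda-1)^4}{b^4}.$$

For distributions of GHS type, the difference of the two entropy formulae is therefore the information in the arrows if and only if $\Lambda\le1$.

## 5. Tests, comparisons, and applications

### 5.1. Simple special cases

Any $p$ with $k^{\rm in}=k^{\rm out}$ is narrow. Here the entropy statement is close to known results on Eulerian orientations [4, 5].

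Next let the in- and out-degrees be independent with a common law $p_1$, such that $j!\,p_1(j)$ is log-concave with no gaps in its support. Poisson and binomial laws are examples. Given $k$, the out-degree has mean $k/2$ and a log-concave density with respect to ${\rm Bin}(k,\frac12)$. So $p$ is narrow, and the arrows are hidden at every mean degree.

As a test, take the equal mixture of $\pi_a\otimes\pi_{a'}$ and $\pi_{a'}\otimes\pi_a$. This is of GHS type with $s=\pm(a-a')/(a+a')$, and $\Lambda=(a+a')s^4$. We recover the known threshold for two equal communities [9, 10], with mean degree $a+a'$ and contrast $s^2$.

### 5.2. Negative binomial degrees

Let the in- and out-degrees be independent, each with law proportional to $\Gamma(r+j)\beta^j/j!$, where $r>0$ and $0<\beta<1$. Given $k$, the out-degree is beta-binomial, so $\nu_k$ has density proportional to $(1-s^2)^{r-1}$.

The Laplace transform of this law is $\prod_j(1+h^2/a_j^2)$, where the $a_j$ are the positive zeros of the Bessel function of order $r-\frac12$. By (4.1), $p$ is of GHS type. We have $\rho_k=1/(2r+1)$ and $\sum_kw(k)(k-1)=\bar k(2r+1)/r$, so
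$$\Lambda=\frac{\bar k}{r(2r+1)}.$$
The quantities $b$, $B$ and $\langle k^4\rangle$ are positive and continuous in $\bar k$. Theorems 1 and 2 therefore give the following.

**Corollary 3.** *Let the in- and out-degrees be independent and negative binomial, with shape $r$ and mean $\bar k$. If $\bar k\le r(2r+1)$, then $\Delta_N\to0$ and the arrows are hidden. Otherwise $\liminf\Delta_N>0$ and they are recoverable. For $1<\Lambda\le2$ there are positive constants $c_r,C_r$, depending only on $r$, such that*
$$c_r(\Lambda-1)^3\le\liminf\Delta_N\le\limsup\Delta_N\le C_r(\Lambda-1)^3 .$$

The table collects these cases. Its last row uses the same $\nu_k$ as the geometric case, the uniform law on $[-1,1]$.

| Degree distribution | $\Lambda$ | Arrows hidden and $A_N\to A_*$ |
|---|---|---|
| $k^{\rm in}=k^{\rm out}$ | $<1$ | always |
| Independent, common Poisson or binomial law | $<1$ | always |
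| Independent geometric | $\bar k/3$ | iff $\bar k\le3$ |
| Independent negative binomial | $\bar k/[r(2r+1)]$ | iff $\bar k\le r(2r+1)$ |
| Total degree $d\ge3$, out-degree uniform on $\{0,\dots,d\}$ | $(d-1)/9$ | iff $d\le10$ |

### 5.3. A hypothesis is needed for the converse

Let every node have total degree $d$. Let $s=\pm1$, each with probability $\epsilon/2$, and $s=0$ otherwise, where $\epsilon=d^{-3/4}$. This is the family of interactions studied in [13, 14], for which the Kesten–Stigum bound is known to fail in related models. The distribution is a symmetric binomial mixture, and $\Lambda\le d^{-1/2}$.

No two nodes with $s=1$ are linked. So under $P$ there is whp an independent set of $aN$ nodes, where $a=\epsilon/3$.

Under $Q$, expose the partners of half of the stubs of a given set of that size. As long as no internal link has appeared, each stub is paired into the other half with probability at least $a/2$. Hence the set is independent with probability at most $e^{-a^2dN/4+o(N)}$. There are at most $e^{Na\log(e/a)}$ such sets. By (2.5), for large $d$,
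$$\liminf\Delta_N\ge a^2d/4-a\log(e/a)>0 .$$
Thus the excess can be positive at arbitrarily small $\Lambda$, and property 2 cannot be dropped from the definition of GHS type.

## 6. Discussion

The directed and nondirected entropy formulae of [1, 2] differ by a Pauling entropy, which is a lower bound on the information held in the arrows. For narrow distributions the bound is exact. For distributions of GHS type it is exact precisely up to $\Lambda=1$. Beyond that point the erased graph has an extensive amount of structure that leaves its local limit unchanged. Tailoring a nondirected ensemble to the limits of further local observables cannot capture it.

Several questions remain. We have not treated imposed degree correlations or infinite variance. Our estimator searches exponentially many guesses, and we have not shown that $\Delta_N$ converges above the transition. The two-point distributions of [6] are covered by theorem 1, but in general not by theorem 2. The most natural next case is that of independent in- and out-degrees with an arbitrary common log-concave law, where we do not know whether $\Lambda=1$ is the threshold.

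## Appendix A. From pairings to simple graphs

### A.1. The conditioning on equal sums

If $k^{\rm in}=k^{\rm out}$ almost surely, then $D\equiv0$ and $\kappa_N=1$. Otherwise $D$ is a sum of independent lattice variables with mean zero and finite positive variance. The local limit theorem gives $P_0(D=0)\ge cN^{-1/2}$ along our values of $N$.

It also shows that the sum over half of the nodes takes each value with probability $O(N^{-1/2})$. Hence under $P$ the variables of either half have a bounded density with respect to $P_0$. Averages of integrable node variables therefore converge in $L^1(P)$.

### A.2. Proof of lemma 1

Draw $\mathbf c$ from the directed ensemble, and label the arc ends at each node in random order. This gives a law $P'$ for $(\sigma,G)$. Call a pairing simple if it has no loops and no parallel arcs in the same direction. Then
$$\frac{\mathrm dP'}{\mathrm dP}=\frac{\mathbf 1\{\text{simple}\}}{P(\text{simple}\,|\,\text{degree pairs})\,P(\text{realisable})}.$$
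If the empirical law of the degree pairs converges, together with its first and second moments, the probability of a simple pairing tends to a positive limit [19, theorem 3.6]. Thus $P(\text{realisable})\to1$, and the density is bounded by a constant whp under $P'$. Events of vanishing $P$-probability therefore have vanishing $P'$-probability.

It follows that $\log(\mathrm dP'/\mathrm dP)$ is bounded in $P'$-probability, both for $(\sigma,G)$ and for $G$ alone. The upper tails are controlled by what we have just proved and Markov's inequality. The lower tails obey $P'(\mathrm dP'/\mathrm dP<\epsilon)\le\epsilon$. So $\log P'(\sigma|G)-\log P(\sigma|G)$ is bounded in $P'$-probability.

Let $n_2$ be the number of reciprocated pairs. Given the degree pairs, its $P$-expectation is at most $(\sum_ik_i^{\rm in}k_i^{\rm out})^2/[m(m-1)]$, so $n_2$ is bounded in probability. Given $\mathbf u$, the labelled graph $G$ is independent of $\mathbf c$, and each double link has two equally likely signings. Hence $P'(\sigma|G)=2^{-n_2}P'(\mathbf c|\mathbf u)$, and (2.4) yields
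$$-N^{-1}\log P'(\mathbf c|\mathbf u)=A_*+N^{-1}\log L+o_{P'}(1).$$

The left-hand side is nonnegative and has mean $A_N$. It is uniformly integrable for two reasons. There are at most $2^m$ orientations, so it exceeds $(m\log2+t)/N$ with probability at most $e^{-t}$. Also $m/N$ is uniformly integrable, by section A.1. This proves (a).

For (b), an estimator using $G$ can be simulated from $\mathbf u$ by labelling at random, and $\mathbf u$ is a function of $G$. The two overlaps differ by $O(n_2/m)$. Statements that hold whp under $P$ also hold whp under $P'$.

For (c), let $E_N$ be a set of simple graphs. Then $Q(\mathbf u\in E_N)$ is at most the probability of $E_N$ in the nondirected ensemble. If this tends to zero, then
$$P(\mathbf u\in E_N)\le P(L>z)+zQ(\mathbf u\in E_N)$$
tends to zero as $N\to\infty$ and then $z\to\infty$. The same therefore holds under $P'$.

## Appendix B. Calculation of the overlap distribution

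We prove lemma 3. Probabilities here refer to $\mu\otimes\mu$, and estimates are uniform over $\mathcal T$. For two independent samples from $\mu_k$, let
$$T_k=\sum_{x\le k}\sigma_x\sigma'_x,\qquad\psi_k(\lambda)=\log\mathbb Ee^{\lambda T_k}.$$
For unbiased $p$, the variable $T_k$ has mean zero and variance $v_k=k+k(k-1)\rho_k^2$. Hence
$$\sum_kq(k)v_k=2\bar k(1+\Lambda).$$
The quantity $2m\tau$ is a sum of independent variables of this kind, one for each node.

### B.1. Small overlaps below the transition

Fix $\Lambda'$ with $\Lambda<\Lambda'<1$. Use Taylor's theorem for $k\le K$, and Hoeffding's bound $\psi_k(\lambda)\le k^2\lambda^2/2$ for $k>K$. For $K$ large, there is $\lambda_0>0$ such that
$$\sum_i\psi_{k_i}(\lambda)\le m(1+\Lambda')\lambda^2\qquad(|\lambda|\le\lambda_0,\ N\text{ large}).$$

Under the product law tilted by $e^{2m\lambda\tau}$, the event $D=D'=0$ has probability $O(\kappa_N^{-2})$, uniformly in $|\lambda|\le\lambda_0$. This is trivial if $D\equiv0$. Otherwise unbiasedness provides a degree $k$, with $q(k)>0$, at which the sum of the signs takes two values $d_1\ne d_2$.

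At each node of that degree, the tilted law of the two sums dominates a fixed positive multiple of the uniform law on $\{d_1,d_2\}^2$. Except with exponentially small probability, a number of nodes proportional to $N$ therefore contribute independent fair two-valued steps to both $D$ and $D'$. This gives the bound $O(1/N)$, which suffices since $\kappa_N^2=O(N)$.

Chernoff's bound with $\lambda=\pm t/(1+\Lambda')$ now gives, for $0\le t\le\lambda_0$,
$$\kappa_N^2\Pr(|\tau|\ge t,\ D=D'=0)\le Ce^{-mt^2/(1+\Lambda')} .$$
Choose $\delta\le\lambda_0$ with $\frac12+\delta^2<1/(1+\Lambda')$. On $|\tau|\le\delta$ we have $J(\tau)\le(\frac12+\delta^2)\tau^2$, and integration of the tail bound proves (a).

### B.2. Large overlaps for narrow distributions

Let $U$ be a set of stubs at a node of degree $k$, and put
$$\phi(j)=\mathbb E\big[e^{h\sum_U\sigma_x}\,\big|\,k^{\rm out}=j\big].$$
Choose two distinct negative stubs $z,z'$ at random and consider flipping them. This shows that the second difference of $\phi$ is
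$$\mathbb E\big[e^{h\sum_U\sigma_x}(e^{2h\mathbf 1_U(z)}-1)(e^{2h\mathbf 1_U(z')}-1)\big]\ge0,$$
strictly so if $|U|\ge2$ and $h\ne0$. Narrowness therefore implies
$$\mathbb Ee^{h\sum_U\sigma_x}\le(\cosh h)^{|U|}. \tag{B.1}$$
Condition on $\sigma'$, and let $U$ be its set of positive stubs. By the Cauchy–Schwarz inequality,
$$\mathbb E[e^{\lambda T_k}|\sigma']\le\Big(\mathbb Ee^{2\lambda\sum_U\sigma_x}\;\mathbb Ee^{-2\lambda\sum_{U^c}\sigma_x}\Big)^{1/2}\le(\cosh2\lambda)^{k/2}. \tag{B.2}$$

Fix $k\notin\{0,2\}$ with $q(k)>0$. We claim that the ratio $e^{\psi_k(\lambda)}/(\cosh2\lambda)^{k/2}$ is bounded away from one outside any neighbourhood of $\lambda=0$. The ratio is continuous, and its limits at $\pm\infty$ are $2^{k/2}\Pr(\sigma=\pm\sigma')$. There are two cases.

- If $k^{\rm out}$ is not constant given $k$, the first inequality in (B.2) is strict for $\lambda\ne0$. Letting $h\to\pm\infty$ in (B.1) gives $\Pr(\sigma=\pm\sigma'|\sigma')\le2^{-\max(|U|,k-|U|)}$. Since $|U|\ne k/2$ with positive probability, both limits are below one.
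- If $k^{\rm out}=k/2$, then $k\ge4$ and $|U|\ge2$. Strict convexity makes (B.1) strict for $h\ne0$. Both limits equal $2^{k/2}/\binom k{k/2}<1$.

This proves the claim. A number of nodes proportional to $N$ have degree $k$. Chernoff's bound with $\tanh2\lambda=\pm t$ therefore gives
$$\Pr(|\tau|\ge t)\le2e^{-mJ(t)-cN}\qquad(\delta\le t<1),$$
where $c>0$ does not depend on $t$. The bound extends to $t=1$ by a limit. Summing over the at most $m+1$ possible values of $\tau$ proves (b).

### B.3. Small overlaps above the transition

For $p$ of GHS type, $T_k$ is symmetric and $|T_k|\le k$. Hence
$$\psi_k(\lambda)\le\tfrac12v_k\lambda^2+k^4\lambda^4 .$$
For $k|\lambda|\le1$ this follows from the series of $\cosh$, and otherwise from $\psi_k(\lambda)\le k|\lambda|$. Taking $\lambda=\pm t/2$ in Chernoff's bound gives, for $0\le t\le1$,
$$e^{mJ(t)}\Pr(|\tau|\ge t)\le\exp\Big\{N\Big[\tfrac14\bar k(\Lambda-1)t^2+\big(\bar k+\tfrac1{16}\langle k^4\rangle\big)t^4+o(1)\Big]\Big\}.$$
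Since $\langle k^4\rangle\ge2\bar k$, the coefficient of $t^4$ is at most $\langle k^4\rangle$. Summing over the possible values $|\tau|=t\le\delta$ proves (c).
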